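\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\Hcal{\mathcal{H}}
\def\Mcal{\mathcal{M}}
\def\Ncal{\mathcal{N}}
\def\Qcal{\mathcal{Q}}
\def\Scal{\mathcal{S}}
\def\Xcal{\mathcal{X}}
\def\Zcal{\mathcal{Z}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Local minima in energy measure quantization:\\ a dimension-free guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

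\begin{abstract}
We study the approximation of a measure by positively weighted Dirac masses in the energy distance with kernel $\|x-y\|^r$, $0<r<2$. The problem is not convex. We prove that a quantizer with $C_rM$ points which cannot be improved by exchanging one point and adjusting the weights is at least as accurate as the global optimum with $M$ points. The constant depends only on $r$. The target is arbitrary, possibly signed, and the dimension may be infinite. On a finite data set the same accuracy is approached geometrically fast by solving convex quadratic programs, whereas bringing the constant close to $1$ is NP-hard. The statement on local minima is false for the Gaussian and the smoothed Huber-energy kernels. The proof rests on a new inequality, which says that interpolation errors cannot cancel in a positive combination. We also use it to characterize the probability laws with a given polynomial decay of the optimal error, and to show that negative weights never improve such a rate. For the Wiener measure the optimal error with $Q$ points has order $Q^{-1/2}(\log Q)^{-r/2}$.
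\end{abstract}

\section{Introduction}
\subsection{Motivation}

Measure quantization replaces a target $\mu$ by a combination of $Q$ Dirac masses. Turinici \cite{turinici} studied this problem for the energy distance \cite{szekely} and its smoothed (Huber) versions. He proved that optimal quantizers exist, observed that the loss is not convex, and computed convincing quantizers for Gaussian laws, Brownian paths and image data. This leaves a basic question. What is a computed quantizer worth, compared with the optimal one? In view of these examples, a useful answer cannot depend on the dimension or on the regularity of $\mu$.

We give such an answer for the problem with variable positive weights. Let $E_Q$ be the optimal error with $Q$ points. Call a quantizer $\nu$ with at most $Q$ points \emph{exchange-stable} if it cannot be improved, within this budget, by bringing in one new point and choosing the weights again. Our main result, Theorem~\ref{th:main}, is that every exchange-stable quantizer satisfies
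\[
E_Q\le d(\mu,\nu)\le E_{\lfloor Q/C_r\rfloor}\qquad (Q\ge C_r).
\]
So non-convexity costs at most a fixed factor in the number of points. There is no multiplicative or additive loss in the error, and no logarithm.

Section~\ref{sec:local} states this theorem and the inequality behind it. Section~\ref{sec:algo} gives an algorithm and a hardness result. Section~\ref{sec:further} determines the decay of $E_Q$ and answers, at the level of rates, the question of \cite{turinici} on the positivity of the weights. Proofs are in the appendices.

\subsection{Relationship with the literature}

\subsubsection{Vector quantization}

Exchange methods have dimension-free guarantees for $K$-median \cite{arya} and $K$-means \cite{kanungo}. Their proofs reassign each data point to a nearby center. In a kernel distance all the points interact and their errors can cancel, so that argument is not available.

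\subsubsection{Kernel quantization and sparse optimization}

Logarajah, Knoblauch and Sharrock \cite{logarajah} ask whether additional particles make the landscape of weighted kernel quantization benign. For the Gaussian kernel on the line they prove that ordinary local minima have small error beyond a threshold which depends on the accuracy and on the diameter of the target. They also give exact results for atomic targets. Our notion of local minimum is different, and we compare it with the optimum for the same target in any dimension.

Greedy insertion of points is known as sequential Bayesian quadrature \cite{huszar}. Khanna, Hodgkinson and Mahoney \cite{khanna} show that it approaches the best $M$-point rule in $O(\kappa M\log(1/\varepsilon))$ steps, where $\kappa$ is a restricted condition number of the kernel matrix. Karvonen and Santin \cite{karvonen} obtain the optimal worst-case rate for Sobolev kernels and doubling measures in fixed dimension. Comparing the gain of an insertion with the cost of a deletion is a known method in sparse optimization, again under bounds on restricted condition numbers \cite{shalev,zhang}. We borrow this scheme. No such bounds hold here, since points can be arbitrarily close, and Theorem~\ref{th:cancel} replaces them. To our knowledge, no guarantee with a constant independent of the target, the dimension and the accuracy was known for energy quantization.

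\subsubsection{Decay rates}

Energy quantizers with equal weights are the support points of \cite{mak}. Colasanto, Focardi, Fornasier and Mattesini \cite{colasanto} prove the sharp rate $Q^{-1/2-r/(2D)}$ for Ahlfors $D$-regular laws with compact connected support in $\R^N$. We treat variable weights and arbitrary laws. Our pruning step refines Carath\'eodory elimination, which is used for kernel quadrature in \cite{hayakawa}; see \cite{neumayer} for recent upper bounds with positive weights. The idea of deriving lower bounds from the square of a kernel comes from Hinrichs, Krieg, Novak and Vyb\'iral \cite{hinrichs}.

\section{Quality of the local minima}\label{sec:local}

\subsection{Notations}

Let $\Xcal$ be a real separable Hilbert space, for instance $\R^N$. Fix $0<r<2$ and put $p=r/2$ and $h(x,y)=\|x-y\|^r$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $r$ and may change from line to line.

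There is a continuous map $\Phi$ from $\Xcal$ to a Hilbert space $\Hcal$ with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=h(x,y)$; see Appendix~\ref{app:kernels}. Let $\Mcal$ be the set of finite signed measures $\eta$ with $\int\|x\|^p\,d|\eta|<\infty$, and write $\Phi(\eta)=\int\Phi\,d\eta$. The energy distance between two measures of mass one in $\Mcal$ is
\[
d(\mu,\nu)=\|\Phi(\mu-\nu)\|.
\]
When the moments of order $r$ are finite, $d(\mu,\nu)^2=-\frac12\iint h\,d(\mu-\nu)\,d(\mu-\nu)$.

The target is any $\mu\in\Mcal$ of mass one. It need not be positive. The points are taken in an arbitrary nonempty set $\Zcal\subset\Xcal$, such as the whole space or a database. Let $\Qcal_Q$ be the set of probability measures carried by at most $Q$ points of $\Zcal$, and
\[
F(\nu)=d(\mu,\nu)^2,\qquad E_Q=\inf_{\nu\in\Qcal_Q}d(\mu,\nu).
\]
For a finite nonempty $X\subset\Xcal$, a \emph{rule on $X$} is a signed measure of mass one carried by $X$. The interpolation error at $y$ is
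\[
\sigma_X(y)=\min\{d(\delta_y,\xi):\ \xi\text{ a rule on }X\}.
\]
It is the distance from $\Phi(y)$ to the affine hull of $\Phi(X)$.

\subsection{Interpolation errors do not cancel}

\begin{theorem}[no cancellation]\label{th:cancel}
There is $K\ge1$, depending only on $r$, with the following property. For every finite $X\subset\Xcal$, every rule $\xi$ on $X$ and every probability measure $\nu=\sum_{i=1}^k\alpha_i\delta_{y_i}$ with $\alpha_i\ge0$,
\begin{equation}\label{eq:cancel}
\sum_{i=1}^k\alpha_i^2\,\sigma_X(y_i)^2\le K\,d(\nu,\xi)^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:l1}
\int\sigma_X\,d\nu\le\sqrt{Kk}\;d(\nu,\xi).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{pf:cancel}.
\end{proof}

If the residuals of the vectors $\Phi(y_i)$ had nonnegative scalar products, \eqref{eq:cancel} would hold with $K=1$. In general they do not. We construct instead a kernel with nonnegative values which vanishes on $X$, is dominated by the energy kernel, and retains $\sigma_X^2$ on its diagonal. At a single length scale, the square of a conditional kernel does this. The difficulty is that the numbers $\sigma_X(y_i)$ may occupy arbitrarily many scales. A stopping time in a tensor product of feature spaces lets us sum over the scales without loss.

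\subsection{Exchange-stable quantizers}

\begin{definition}
A measure $\nu\in\Qcal_Q$ is \emph{exchange-stable} if $F(\nu)\le F(\nu')$ for every $\nu'\in\Qcal_Q$ which has at most one atom outside the support of $\nu$.
\end{definition}

Global minimizers are exchange-stable. If $\Zcal$ is finite, repeated improving exchanges with optimal weights lead to an exchange-stable quantizer from any starting point.

\begin{theorem}[local minima are nearly global]\label{th:main}
Let $C_r=1000K^2$, $M\ge1$ and $Q\ge C_rM$. For every space $\Xcal$, every set $\Zcal$ and every target $\mu$, each exchange-stable $\nu\in\Qcal_Q$ satisfies
\[
d(\mu,\nu)\le E_M .
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:main}.
\end{proof}

The cusp of the kernel at the origin is essential.

\begin{example}[failure for smooth kernels]\label{ex:smooth}
Replace $h$ by a negative definite kernel $\varphi(\|x-y\|^2)$ with $\varphi(0)=0$ and $0<\varphi'(0)<\infty$. This includes $1-e^{-\|x-y\|^2}$ and the Huber-energy kernels $(a^2+\|x-y\|^2)^{r/2}-a^r$ with $a>0$. For any $Q\ge2$ take orthonormal vectors $e_0,\dots,e_Q$ and
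\[
X=\{\varepsilon e_1,\dots,\varepsilon e_Q\},\qquad \Zcal=X\cup\{\pm2\varepsilon e_0\},\qquad
\mu=\tfrac12(\delta_{2\varepsilon e_0}+\delta_{-2\varepsilon e_0}).
\]
As $\varepsilon\to0$ we have $F(\nu)=\varphi'(0)\|\int x\,d\nu\|^2+o(\varepsilon^2)$, uniformly in the weights. In units of $\varphi'(0)\varepsilon^2$, the best probability measure on $X$ has limiting loss $1/Q$, and its weights tend to $1/Q$. A measure with one new atom and at most $Q-1$ old ones has limiting loss at least $1/(Q-1+\frac14)$. For small $\varepsilon$ we thus have an exchange-stable quantizer with $Q$ points and positive error, although $E_2=0$.

The same configuration with $\varepsilon=1$ shows that the constant in Theorem~\ref{th:main} must tend to infinity as $r\to2$.
\end{example}

\begin{remark}[other kernels]\label{rem:other}
Theorems~\ref{th:cancel}, \ref{th:main} and \ref{th:algo} also hold for the kernels $1-e^{-\lambda\|x-y\|^r}$, with constants independent of $\lambda>0$. The case $r=1$ is the Laplace kernel. If $\mu$ is a probability law and errors are measured in the Huber-energy distance, the quantizers of Theorem~\ref{th:main} exceed the optimal squared error with $M$ points by at most $a^r$. See Section~\ref{pf:other}.
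\end{remark}

\section{Computation of a nearly optimal quantizer}\label{sec:algo}

We do not know a good bound on the number of single exchanges needed to reach stability. We therefore insert and delete points in groups.

\subsection{Pruning}

Let $\rho=\sum_{i=1}^k\alpha_i\delta_{x_i}$ be a probability measure with exactly $k\ge5$ atoms. For $u\in\R^k$ put $u\rho=\sum_iu_i\alpha_i\delta_{x_i}$. Given two real functions $f_1,f_2$, let $U$ be the space of those $u$ for which $u\rho$ annihilates the four functions
\[
1,\qquad\langle\Phi(\rho-\mu),\Phi(\cdot)\rangle,\qquad f_1,\qquad f_2 .
\]
A \emph{pruning step} selects $u\in U$ with $\|u\|_\infty=1$ which minimizes $\chi=\|\Phi(u\rho)\|$. It chooses the sign of $u$ so that some $u_i=-1$, and returns $\rho'=\rho+u\rho$. Then $\rho'$ is a probability measure on a proper subset of the $x_i$, the integrals of $f_1$ and $f_2$ are unchanged, and
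\[
F(\rho')=F(\rho)+\chi^2 .
\]
To find $u$, solve the at most $k$ feasible least squares problems with constraints $u\in U$, $u_i=1$, and normalize the best solution.

\begin{lemma}\label{lem:prune}
If $V\subset\Hcal$ is an affine subspace of dimension less than $m$, and $k>m+3$, then
\begin{equation}\label{eq:prune1}
\chi\le\frac1{k-m-3}\int\dist(\Phi(x),V)\,\rho(dx).
\end{equation}
If $\nu^\star\in\Qcal_M$ and $k\ge2M+6$, then
\begin{equation}\label{eq:prune2}
\chi\le2\sqrt{K/k}\;d(\rho,\nu^\star).
\end{equation}
\end{lemma}
\begin{proof}
See Section~\ref{pf:prune}.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{Quantization on a finite set $\Zcal$}\label{alg}
\begin{algorithmic}[1]
\State Set $m=\lceil2KM\rceil$ and start from any $\nu=\nu_0\in\Qcal_Q$.
\For{$T$ rounds}
\State Let $X$ be the support of $\nu$.
\State Minimize $J(\rho)=F(\rho)+\frac1m\big(\int\sigma_X\,d\rho\big)^2$ over all probability laws $\rho$ on $\Zcal$.
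\While{$\rho$ has more than $Q$ atoms}
\State Prune $\rho$ with $f_1=\sigma_X$ and $f_2=\langle\Phi(\rho-\nu),\Phi(\cdot)\rangle$.
\EndWhile
\State Set $\nu=\rho$.
\EndFor
\State Return the iterate $\hat\nu$ with the smallest loss, $\nu_0$ included.
\end{algorithmic}
\end{algorithm}

If $|\Zcal|=n$, one round consists of a convex quadratic program and $O(n^2)$ least squares problems, each in at most $n$ variables. We assume that they are solved exactly.

\begin{theorem}[convergence]\label{th:algo}
If $Q\ge C_rM$, Algorithm~\ref{alg} returns $\hat\nu\in\Qcal_Q$ with
\[
d(\mu,\hat\nu)^2\le E_M^2+(3/4)^T\,d(\mu,\nu_0)^2 .
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:algo}.
\end{proof}

A constant factor in the number of points is unavoidable for efficient methods.

\begin{proposition}[hardness]\label{prop:hard}
For each $r$ there is $\varepsilon>0$ such that, unless $\mathrm P=\mathrm{NP}$, the following task has no polynomial-time algorithm. Given $M$ and the uniform law $\mu$ on a set $\Zcal\subset\{0,1\}^N$, find $\nu\in\Qcal_{\lfloor(1+\varepsilon)M\rfloor}$ with $F(\nu)\le E_M^2+\varepsilon/M$.
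\end{proposition}
\begin{proof}
See Section~\ref{pf:hard}.
\end{proof}

\section{Further results: the size of the optimal error}\label{sec:further}

In this section $\mu\in\Mcal$ is a probability law and $\Zcal=\Xcal$. By Theorem~\ref{th:main}, the rates below are shared by all exchange-stable quantizers.

\subsection{Decay rate, negative weights and vector quantization}

Let $E_Q^\pm$ be the infimum of $d(\mu,\xi)$ over rules on at most $Q$ points, so that negative weights are allowed. Define the average width and the vector quantization error by
\[
W_Q=\inf_{\dim V<Q}\int\dist(\Phi(x),V)\,\mu(dx),\qquad
V_Q=\inf_{|X|\le Q}\int\dist(x,X)^{r/2}\,\mu(dx),
\]
where $V$ runs over affine subspaces of $\Hcal$.

\begin{theorem}[characterization of the rate]\label{th:rate}
For $\gamma>0$, the three quantities
\[
\sup_{Q\ge1}Q^{\frac12+\gamma}E_Q^\pm,\qquad\sup_{Q\ge1}Q^{\frac12+\gamma}E_Q,\qquad\sup_{Q\ge1}Q^\gamma W_Q,
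\]
finite or not, agree up to factors depending only on $r$ and $\gamma$. If $\Xcal=\R^N$, they also agree with $\sup_QQ^\gamma V_Q$, up to factors depending only on $r$, $\gamma$ and $N$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:rate}.
\end{proof}

Thus every polynomial rate attained with real weights is attained with positive weights. In $\R^N$ the exponent of energy quantization is the exponent of $V_Q$ plus one half. This needs no hypothesis on $\mu$ beyond the moment used to define the distance.

\subsection{The Wiener measure}

\begin{proposition}\label{prop:wiener}
Let $\mu$ be the law of Brownian motion in $L^2(0,1)$. For $Q\ge2$,
\[
\frac{c}{\sqrt Q\,(\log Q)^{r/2}}\le E_Q^\pm\le E_Q\le\frac{C}{\sqrt Q\,(\log Q)^{r/2}} .
\]
\end{proposition}
\begin{proof}
See Section~\ref{pf:wiener}.
\end{proof}

Independent sampling has an error of order $Q^{-1/2}$, so optimization gains only a power of $\log Q$. This is consistent with the observation in \cite{turinici} that finely discretized quantized paths resemble random ones. Here $V_Q$ has order $(\log Q)^{-r/4}$ \cite{dereich}, so $\sqrt Q\,E_Q$ is much smaller than $V_Q$.

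\section{Conclusions}

For the energy kernels, stability under single exchanges implies global optimality up to a fixed factor in the number of points. Convex programming reaches the same guarantee, and some such factor is computationally necessary. The results hold for every target and in every dimension. Our constants are large and we have not tried to optimize them. We make no claim about stationary points of gradient descent, and the upper bounds require variable weights. Whether a similar theorem holds for uniform weights is left open.

\begin{thebibliography}{99}\small

\bibitem{alimonti} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237 (2000).

\bibitem{arya} V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.} 33 (2004).

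\bibitem{colasanto} F. Colasanto, M. Focardi, M. Fornasier and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497 (2026).

\bibitem{dereich} S. Dereich, F. Fehringer, A. Matoussi and M. Scheutzow. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. \emph{J. Theoret. Probab.} 16 (2003).

\bibitem{hayakawa} S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. arXiv:2107.09597 (2021).

\bibitem{hinrichs} A. Hinrichs, D. Krieg, E. Novak and J. Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. arXiv:2004.00274 (2020).

\bibitem{huszar} F. Husz\'ar and D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. arXiv:1204.1664 (2012).

\bibitem{kanungo} T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.} 28 (2004).

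\bibitem{karvonen} T. Karvonen and G. Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488 (2026).

\bibitem{khanna} R. Khanna, L. Hodgkinson and M. W. Mahoney. Geometric rates of convergence for kernel-based sampling algorithms. arXiv:1907.08410 (2019).

\bibitem{logarajah} T. J. Logarajah, J. Knoblauch and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861 (2026).

\bibitem{mak} S. Mak and V. R. Joseph. Support points. \emph{Ann. Statist.} 46 (2018).

\bibitem{neumayer} S. Neumayer, M. Sch\"afer and T. Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699 (2026).

\bibitem{pitt} L. D. Pitt. Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.} 27 (1978).

\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press (1999).

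\bibitem{schoenberg} I. J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44 (1938).

\bibitem{shalev} S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20 (2010).

\bibitem{szekely} G. J. Sz\'ekely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143 (2013).

\bibitem{turinici} G. Turinici. Huber-energy measure quantization. arXiv:2212.08162 (2022).

\bibitem{zhang} T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57 (2011).

\end{thebibliography}

\appendix

\section{Appendix: kernels and Gaussian mixtures}\label{app:kernels}

In the appendices a \emph{positive kernel} is a continuous function $G(x,x')=\langle\Gamma(x),\Gamma(x')\rangle$, where the feature map $\Gamma$ takes values in a Hilbert space. We write
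\[
G[\eta]=\iint G\,d\eta\,d\eta=\Big\|\int\Gamma\,d\eta\Big\|^2,
\]
and $G\preceq G'$ when $G'-G$ is a positive kernel. Products of kernels are pointwise. They correspond to tensor products of feature maps, so multiplication by a positive kernel preserves $\preceq$.

The Gaussian kernels $g_s(x,x')=e^{-s\|x-x'\|^2}$ are positive, and $g_sg_t=g_{s+t}$. We call $f$ the \emph{density} of the mixture $\int_0^\infty g_sf(s)\,ds$. A pointwise inequality between densities implies $\preceq$ between the mixtures.

Let $\phi$ be a feature map of $g_1$ and $\phi_s(x)=\phi(\sqrt s\,x)$. With $b_r=p/(2\Gamma(1-p))$, where $\Gamma$ is here Euler's function, we have $h=2b_r\int_0^\infty(1-g_s)s^{-1-p}ds$; see \cite{schoenberg}. We therefore take for $\Phi(x)$ the function $s\mapsto\phi_s(x)-\phi_s(0)$ in the vector-valued space $L^2(b_rs^{-1-p}ds)$. For $\eta\in\Mcal$ of mass zero,
\begin{equation}\label{eq:mix}
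\|\Phi(\eta)\|^2=b_r\int_0^\infty g_s[\eta]\,\frac{ds}{s^{1+p}}\ge b_rH[\eta],
\qquad\text{where}\quad H=\int_1^\infty g_s\,\frac{ds}{s^{1+p}} .
\end{equation}

The kernel $e^{-th}$ is the mixture with density $\pi_t(s)=t^{-1/p}\pi_1(t^{-1/p}s)$, where $\pi_1$ is the one-sided $p$-stable density. This function is bounded, continuous and positive on $(0,\infty)$, and $s^{1+p}\pi_1(s)$ has a finite positive limit at infinity \cite[Section 14]{sato}. Hence
\begin{equation}\label{eq:stable}
\pi_t(s)\le Ct\,(t^{1/p}+s)^{-1-p}.
\end{equation}

\section{Proofs and additional remarks}

\subsection{Proof of Theorem~\ref{th:cancel}}\label{pf:cancel}

We prove the following more precise statement.

\begin{proposition}\label{prop:G}
There is $K=K(r)\ge1$ such that, for every finite nonempty $X\subset\Xcal$, there is a bounded positive kernel $G$ with these properties.
\begin{enumerate}
\item[(i)] $G(x,x')\ge0$ for all $x,x'$, and $G(x,\cdot)=0$ for $x\in X$.
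\item[(ii)] $G(y,y)\ge\min(1,\sigma_X(y)^2)$ for all $y$.
\item[(iii)] $G[\eta]\le Kb_rH[\eta]$ for every finite signed measure $\eta$.
\end{enumerate}
\end{proposition}

To deduce the theorem, note that a dilation multiplies both sides of \eqref{eq:cancel} by the same factor. So we may assume that all $\sigma_X(y_i)\le1$. Then, by the proposition and \eqref{eq:mix},
\[
\sum_i\alpha_i^2\sigma_X(y_i)^2\le\sum_i\alpha_i^2G(y_i,y_i)\le G[\nu]=G[\nu-\xi]\le Kd(\nu,\xi)^2 .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:l1}.

\subsubsection*{Construction}

For integers $l,j\ge0$ put
\[
s_l=2^{l/p},\qquad I_l=[s_l,s_{l+1}),\qquad
\beta_l=\frac1{|I_l|}\int_{I_l}g_s\,ds,\qquad
\kappa_j=\sum_{l\ge j}2^{j-l-1}\beta_l .
\]
Since $p<1$, we have $s_{l+1}>2s_l$ and $|I_l|>s_l$. The kernel $\kappa_j$ equals $1$ on the diagonal. Its density lies between $c$ and $C$ times $2^js^{-1-p}\one_{s\ge s_j}$. If $\varphi_l$ is a feature map of $\beta_l$, then
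\[
\psi_j=\bigoplus_{l\ge j}2^{(j-l-1)/2}\varphi_l
\]
is a feature map of $\kappa_j$. We call $l$ the \emph{level} of a summand. Let $P_j$ be the orthogonal projection, in this direct sum, onto the linear span of $\psi_j(X)$. Define the positive kernels
\[
B_j(x,x')=\langle P_j\psi_j(x),\psi_j(x')\rangle,\qquad A_j=\kappa_j-B_j,\qquad G_j=A_j\prod_{0\le i<j}B_i .
\]
One may think of $A_j(y,y)$ as the probability that a test at scale $j$ distinguishes $y$ from $X$. Then $G_j(y,y)$ is the probability that scale $j$ is the first to do so.

\begin{lemma}\label{lem:detect}
There is $c_0=c_0(r)>0$ such that $A_j(y,y)\ge c_0$ whenever $2^j\sigma_X(y)^2\ge1$.
\end{lemma}
\begin{proof}
Let $t=2^j$, so that $t^{1/p}=s_j$. Comparing densities with the help of \eqref{eq:stable} gives $g_{s_j}e^{-th}\preceq C\kappa_j$. Put
\[
f(x)=g_{s_j}(x,y)e^{-th(x,y)},\qquad k_y(x,x')=\langle\Phi(x)-\Phi(y),\Phi(x')-\Phi(y)\rangle .
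\]
Expanding the exponential, we get
\begin{align*}
(g_{s_j}e^{-th})(x,x')&=f(x)f(x')\exp\big(2s_j\langle x-y,x'-y\rangle+2tk_y(x,x')\big)\\
&\succeq f(x)f(x')\big(1+2tk_y(x,x')\big).
\end{align*}
Let $\xi$ be any signed measure on $X$, and let $a$ be the mass of $f\xi$. Since $f(y)=1$,
\[
C\kappa_j[\delta_y-\xi]\ge(1-a)^2+2t\|\Phi(f\xi)-a\Phi(y)\|^2\ge(1-a)^2+2ta^2\sigma_X(y)^2\ge\tfrac23 .
\]
The minimum of $\kappa_j[\delta_y-\xi]$ over $\xi$ is $A_j(y,y)$.
\end{proof}

\begin{lemma}\label{lem:sum}
For every finite signed measure $\eta$, $\ \sum_{j\ge0}2^{-j}G_j^2[\eta]\le CH[\eta]$.
\end{lemma}

Granting this lemma, set $G=4c_0^{-2}\sum_j2^{-j}G_j^2$. The series converges uniformly, because $|G_j|\le1$. Property (i) is immediate and (iii) is the lemma. For (ii), suppose $\sigma_X(y)>0$ and let $J\ge0$ be the least integer with $2^J\sigma_X(y)^2\ge1$. By telescoping and Lemma~\ref{lem:detect},
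\[
\sum_{j\le J}G_j(y,y)=1-\prod_{j\le J}B_j(y,y)\ge A_J(y,y)\ge c_0 .
\]
The Cauchy--Schwarz inequality gives $c_0^2\le2^{J+1}\sum_j2^{-j}G_j(y,y)^2$. Since $2^{J+1}\le4/\min(1,\sigma_X(y)^2)$, property (ii) follows. It remains to prove the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The kernel $G_j^2$ has two factors at each scale $0,\dots,j$. We index them by the \emph{slots} $n\in\Ncal_j=\{0,\dots,2j+1\}$. Slot $n$ has scale $\bar n=\lfloor n/2\rfloor$. Take independent pairs $(\ell_n,S_n)$ such that
\[
\Pbb(\ell_n=l)=2^{\bar n-l-1}\quad(l\ge\bar n),
\]
and $S_n$ is uniform on $I_l$ given $\ell_n=l$. Then $\kappa_{\bar n}=\Ebb g_{S_n}$.

For $i<l$, let $\psi_i^l$ be $\psi_i$ with its components of level at least $l$ replaced by zero. Define $\kappa_i^l$, $B_i^l$ and $A_i^l$ from $\psi_i^l$ as before, \emph{with the same projection $P_i$}. These kernels are positive, and
\[
A_i^l+B_i^l=\kappa_i^l,\qquad\kappa^l_{\bar n}=\Ebb[\one_{\ell_n<l}\,g_{S_n}].
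\]

\noindent{\bf Step 1: three comparisons of mixtures.} Put
\[
\tilde\beta_l=\frac1{s_l}\int_1^{s_{l+1}}g_s\,ds\ \succeq\ \beta_l,\qquad
H_l=\frac1{s_l}\int_1^\infty\min\Big(1,\frac{s_l^2}{s^2}\Big)g_s\,ds .
\]
Since $2^{-l}=s_l^{-p}$ and $1+p<2$, summing two geometric series in the density gives
\begin{equation}\label{eq:c1}
\sum_{l\ge0}2^{-l}H_l\preceq CH .
\end{equation}

Next, $\Ebb[S_n^2\one_{\ell_n\le l}]\le\sum_{i\le l}2^{\bar n-i}s_{i+1}^2\le C2^{\bar n-l}s_l^2$. By Minkowski's inequality,
\begin{equation}\label{eq:moment}
\Ebb\Big(\sum_{n\in\Ncal_j}S_n\one_{\ell_n\le l}\Big)^2\le C2^{j-l}s_l^2\qquad(j\le l).
\end{equation}
If $T\ge0$ is a random variable, the mixture $\tilde\beta_l\,\Ebb g_T$ has density $s_l^{-1}\Pbb(1\le s-T\le s_{l+1})$. When $\Ebb T^2\le Cs_l^2$, Chebyshev's inequality for $T+s_{l+1}$ gives $\tilde\beta_l\,\Ebb g_T\preceq CH_l$. With \eqref{eq:moment} we obtain, for every $\Scal\subset\Ncal_l$,
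\begin{equation}\label{eq:c2}
\tilde\beta_l\prod_{n\in\Scal}\Ebb[\one_{\ell_n\le l}\,g_{S_n}]\preceq CH_l .
\end{equation}
This remains true with one more factor $\beta_l$ on the left, since that factor adds at most $s_{l+1}$ to $T$.

Finally, for $l\ge l_0$, inequality \eqref{eq:moment} and $\Pbb(\ell_n>l)\le2^{\bar n-l}$ show that $\sum_{n\in\Ncal_{l-l_0}}S_n$ exceeds $s_l/2$ with probability at most $C2^{-l_0}$. Fix $l_0=l_0(r)\ge1$ so that this bound is at most $1/2$. We claim that
\begin{equation}\label{eq:c3}
\beta_l\preceq2\tilde\beta_l\prod_{n\in\Scal}\kappa_{\bar n}^l\qquad(l\ge l_0,\ \Scal\subset\Ncal_{l-l_0}).
\end{equation}
Indeed, let $T=\sum_{n\in\Scal}S_n$. On the event $T\le s_l/2$, all levels in $\Scal$ are below $l$, and $1\le s-T\le s_{l+1}$ for every $s\in I_l$. So the density of the right side is at least $1/s_l\ge1/|I_l|$ on $I_l$.

\medskip\noindent{\bf Step 2: splitting according to the highest level.} Fix $j$ and put
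\[
v_j=\int\bigotimes_{n\in\Ncal_j}\psi_{\bar n}(x)\,\eta(dx),\qquad
\Pi_j=\Big(\bigotimes_{n<2j}P_{\bar n}\Big)\otimes(I-P_j)\otimes(I-P_j).
\]
Then $G_j^2[\eta]=\|\Pi_jv_j\|^2$. The tensor product is an orthogonal sum indexed by the vectors of levels $(\ell_n)_{n\in\Ncal_j}$. An event $\Omega$ concerning these levels thus defines an orthogonal projection $\one_\Omega$, and
\begin{equation}\label{eq:event}
\|\one_\Omega v_j\|^2=\Ebb\big[\one_\Omega\;g_{\sum_{n\in\Ncal_j}S_n}[\eta]\big].
\end{equation}
For $n\in\Ncal_j$, let $\Omega_{j,n}$ be the event that $\ell_n\ge j+l_0$ and that all other levels in $\Ncal_j$ are strictly below $\ell_n$. These events are disjoint. Let $\Omega_j^*$ be the complement of their union. The projections $\Pi_j$ and $\one_\Omega$ need not commute, so we use the triangle inequality:
\begin{equation}\label{eq:split}
G_j^2[\eta]\le2\|\one_{\Omega_j^*}v_j\|^2+2\Big(\sum_{n\in\Ncal_j}a_{j,n}\Big)^2,\qquad a_{j,n}=\|\Pi_j\one_{\Omega_{j,n}}v_j\| .
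\end{equation}

\noindent{\bf Step 3: the first term.} The highest level $l$ is always at least $j$. On $\Omega_j^*$, either $l<j+l_0$ or $l$ is attained in two slots. Apply a union bound in \eqref{eq:event}, whose integrand is nonnegative, and then \eqref{eq:c2}:
\begin{align*}
\|\one_{\Omega_j^*}v_j\|^2&\le C\sum_{j\le l<j+l_0}\ \sum_{n\in\Ncal_j}2^{\bar n-l}H_l[\eta]
+C\sum_{l\ge j}\ \sum_{n,n'\in\Ncal_j}2^{\bar n+\bar n'-2l}H_l[\eta]\\
&\le C\sum_{l\ge j}4^{j-l}H_l[\eta].
\end{align*}
Therefore
\begin{equation}\label{eq:first}
\sum_j2^{-j}\|\one_{\Omega_j^*}v_j\|^2\le C\sum_l2^{-l}H_l[\eta].
\end{equation}

\noindent{\bf Step 4: the second term.} In the definition of $a_{j,n}$, replace the factor of $\Pi_j$ in slot $n$ by the identity. This can only increase the norm. The contributions of the different values $l$ of $\ell_n$ are now orthogonal. For a given $l$, all other slots are truncated to levels below $l$. Hence
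\[
a_{j,n}^2\le\sum_{l\ge j+l_0}2^{\bar n-l-1}(\beta_lL_{j,n}^l)[\eta],\qquad
L_{j,n}^l=\prod_{\substack{n'<2j\\ n'\ne n}}B_{\bar n'}^l\prod_{\substack{n'\in\{2j,2j+1\}\\ n'\ne n}}A_j^l .
\]
We have $\sum_{n\in\Ncal_j}2^{(\bar n-j)/2}<7$. The Cauchy--Schwarz inequality with these weights gives
\begin{equation}\label{eq:second}
\sum_j2^{-j}\Big(\sum_na_{j,n}\Big)^2\le7\sum_{l\ge l_0}2^{-l}\sum_{j\le l-l_0}\ \sum_{n\in\Ncal_j}2^{(\bar n-j)/2}(\beta_lL_{j,n}^l)[\eta].
\end{equation}
Fix $l\ge l_0$. We use \eqref{eq:c3} to restore the missing slots, namely $\Scal=\{n\}\cup(\Ncal_{l-l_0}\setminus\Ncal_j)$:
\[
\beta_lL_{j,n}^l\preceq2\tilde\beta_l\,\tilde L_{j,n}^l,\qquad\tilde L_{j,n}^l=L_{j,n}^l\prod_{n'\in\Scal}\kappa_{\bar n'}^l .
\]
Expand $\prod_{n'\in\Ncal_{l-l_0}}(A^l_{\bar n'}+B^l_{\bar n'})$ as a sum of positive kernels, one for each word in the letters $A$ and $B$. The kernel $\tilde L_{j,n}^l$ is the sum over the words which, outside slot $n$, have $B$ at all scales below $j$ and $A$ at scale $j$. Such a word has at most one $A$ before scale $j$ and at least one $A$ at scale $j$. So $j$ is the scale of its first or of its second $A$. Each word is therefore counted for at most two values of $j$, with a total weight of at most $14$. By \eqref{eq:c2},
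\[
\sum_{j\le l-l_0}\ \sum_{n\in\Ncal_j}2^{(\bar n-j)/2}\beta_lL_{j,n}^l\preceq28\,\tilde\beta_l\prod_{n'\in\Ncal_{l-l_0}}\kappa_{\bar n'}^l\preceq CH_l .
\]
Insert this in \eqref{eq:second}. Together with \eqref{eq:split}, \eqref{eq:first} and \eqref{eq:c1}, it proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prune}}\label{pf:prune}

\begin{proof}
Let $P_V$ be the nearest-point projection onto $V$. For $u\in U$ the measure $u\rho$ has mass zero, so $\sum_iu_i\alpha_iP_V\Phi(x_i)$ lies in the direction space of $V$. This vector therefore vanishes on a subspace $U'\subset U$ of dimension
\[
q\ge k-4-(m-1)=k-m-3 .
\]
For $u\in U'$ we have $\Phi(u\rho)=Tu$, where $Tu=\sum_iu_iz_i$ and $z_i=\alpha_i(\Phi(x_i)-P_V\Phi(x_i))$.

If $T$ is not injective on $U'$, then $\chi=0$. Otherwise there are vectors $w_i\in TU'$ with $u_i=\langle w_i,Tu\rangle$ for all $u\in U'$. Thus $w=\sum_i\langle w_i,w\rangle z_i$ for all $w\in TU'$. Taking the trace on this $q$-dimensional space gives
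\[
q=\sum_i\langle w_i,z_i\rangle\le\max_i\|w_i\|\sum_i\|z_i\| .
\]
Choose $i$ with $\|w_i\|$ maximal, and $u\in U'$ with $Tu=w_i$. Then $u_i=\|w_i\|^2$, so
\[
\chi\le\frac{\|Tu\|}{\|u\|_\infty}\le\frac1{\|w_i\|}\le\frac1q\sum_{i'}\|z_{i'}\| .
\]
This is \eqref{eq:prune1}. For \eqref{eq:prune2}, let $Y$ be the support of $\nu^\star$ and $V$ the affine hull of $\Phi(Y)$. Then $k-M-3\ge k/2$, and \eqref{eq:l1} gives $\int\sigma_Y\,d\rho\le\sqrt{Kk}\,d(\rho,\nu^\star)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

\begin{proof}
Let $X$ be the support of $\nu$ and $R=\Phi(\mu-\nu)$. The weights of $\nu$ on $X$ are positive and optimal. Hence $R$ is orthogonal to $\Phi(\xi-\nu)$ for every rule $\xi$ on $X$.

Suppose that $F(\nu^\star)<F(\nu)$ for some $\nu^\star\in\Qcal_M$, and put $D=d(\nu,\nu^\star)>0$. For each atom $y$ of $\nu^\star$, choose a rule $\xi_y$ on $X$ with $d(\delta_y,\xi_y)=\sigma_X(y)$. Then
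\[
\int\langle R,\Phi(\delta_y-\xi_y)\rangle\,\nu^\star(dy)=\langle R,\Phi(\nu^\star-\nu)\rangle
=\frac{F(\nu)-F(\nu^\star)+D^2}{2}\ge\frac{D^2}2 .
\]
By \eqref{eq:l1}, $\int\sigma_X\,d\nu^\star\le\sqrt{KM}\,D$. So some atom $y$ has $\sigma_X(y)>0$ and
\[
t^\star:=\frac{\langle R,\Phi(\delta_y-\xi_y)\rangle}{\sigma_X(y)}\ge\frac D{2\sqrt{KM}} .
\]
For $0<t\le t^\star$ put $\nu_t=\nu+t(\delta_y-\xi_y)/\sigma_X(y)$. Its loss is
\[
F(\nu_t)=F(\nu)-2t^\star t+t^2<F(\nu).
\]
If $|X|<Q$, a small $t$ contradicts stability. If a weight on $X$ vanishes for some $t\le t^\star$, the first such $t$ gives $\nu_t\in\Qcal_Q$, which also contradicts stability. So $\rho=\nu_{t^\star}$ is a probability measure with exactly $Q+1$ atoms, and
\[
F(\rho)=F(\nu)-(t^\star)^2,\qquad d(\rho,\nu^\star)\le t^\star+D\le3\sqrt{KM}\,t^\star .
\]
Apply one pruning step to $\rho$, with $f_1=f_2=0$. By \eqref{eq:prune2},
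\[
\chi\le6K\sqrt{\frac M{Q+1}}\;t^\star<t^\star .
\]
The resulting measure lies in $\Qcal_Q$, is carried by $X\cup\{y\}$, and has loss $F(\nu)-(t^\star)^2+\chi^2<F(\nu)$. This contradicts stability.
\end{proof}

\subsection{Proof of Theorem~\ref{th:algo}}\label{pf:algo}

\begin{proof}
Let $\nu^\star\in\Qcal_M$ be optimal. If some iterate has loss at most $E_M^2$, we are done. Consider then a round which starts from $\nu$ with $F(\nu)>E_M^2$. Let $\rho_0$ minimize $J$, and put
\[
D=d(\nu,\nu^\star),\qquad w=\int\sigma_X\,d\rho_0,\qquad\Delta=F(\nu)-J(\rho_0).
\]
We have $J(\nu)=F(\nu)$. Expand the quadratic function $J$ at its constrained minimizer, in the direction of $\nu$. The linear term is nonnegative, so
\begin{equation}\label{eq:D1}
\Delta\ge d(\rho_0,\nu)^2+w^2/m .
\end{equation}
By the parallelogram identity and \eqref{eq:l1},
\[
J\Big(\frac{\nu+\nu^\star}2\Big)\le\frac{F(\nu)+E_M^2}2-\frac{D^2}4+\frac{KMD^2}{4m}.
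\]
Since $m\ge2KM$, it follows that
\begin{equation}\label{eq:D2}
\Delta\ge\frac{F(\nu)-E_M^2}2+\frac{D^2}8 .
\end{equation}

Each pruning step preserves $\int\sigma_X\,d\rho=w$. By the choice of $f_2$, it increases both $F(\rho)$ and $d(\rho,\nu)^2$ by exactly $\chi^2$. A step made with $k\ge Q+m+4$ atoms has $\chi\le w/(k-Q-3)$, by \eqref{eq:prune1} for the affine hull of $\Phi(X)$. These steps cost at most $w^2\sum_{i>m}i^{-2}\le w^2/m$ in total. After them, by \eqref{eq:D1},
\[
F(\rho)\le F(\nu)-\Delta,\qquad d(\rho,\nu)^2\le\Delta .
\]
At most $m+3\le6KM$ steps remain. As long as their accumulated cost is at most $\Delta/2$, inequality \eqref{eq:D2} gives
\[
d(\rho,\nu^\star)^2\le\big(\sqrt{3\Delta/2}+\sqrt{8\Delta}\big)^2\le17\Delta .
\]
By \eqref{eq:prune2}, the next step then costs at most $68K\Delta/Q$. Since $6KM\cdot68K/Q\le1/2$, induction shows that the accumulated cost never exceeds $\Delta/2$. The new iterate $\nu'$ thus has $F(\nu')\le F(\nu)-\Delta/2$. By \eqref{eq:D2},
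\[
F(\nu')-E_M^2\le\tfrac34\big(F(\nu)-E_M^2\big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{pf:hard}

\begin{proof}
Unless $\mathrm P=\mathrm{NP}$, the maximum independent set of a cubic graph cannot be approximated in polynomial time within some fixed ratio less than $1$ \cite{alimonti}. Given a cubic graph on $n$ vertices, represent each vertex by its edge-incidence vector. The squared distance between two distinct vectors is $4$ for neighbors and $6$ otherwise. Put $\tau=1-(2/3)^p\in(0,1)$. As the graph is regular, a probability measure $\nu$ with weights $\alpha$ has
\[
F(\nu)=\frac{6^p}2\Big(q(\alpha)-\frac{1+3\tau}n\Big),\qquad
q(\alpha)=\sum_v\alpha_v^2+2\tau\sum_{\text{edges }uv}\alpha_u\alpha_v .
\]
Let $M$ be the independence number. Uniform weights on a maximum independent set give $q=1/M$. A solution of the task therefore has $q(\alpha)\le(1+2\varepsilon)/M$, and a support $S$ with $|S|\le(1+\varepsilon)M$.

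Take a maximal matching inside $S$. The $i$ unmatched vertices of $S$ form an independent set. Each matched pair contributes at least $\frac{1+\tau}2(\alpha_u+\alpha_v)^2$ to $q$. By the Cauchy--Schwarz inequality,
\[
(1-2\varepsilon)M\le\frac1{q(\alpha)}\le i+\frac{|S|-i}{1+\tau}.
\]
Hence $i\ge(1-4\varepsilon/\tau)M$. Trying all $M\le n$ would approximate the maximum independent set within this ratio, which is excluded for small $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}\label{pf:rate}

Let $\xi$ be a rule on $X$. Let $\psi$ be a feature map of a positive kernel $\kappa$ with unit diagonal, and $P$ the orthogonal projection onto the span of $\psi(X)$. The function $1-\|P\psi\|^2$ vanishes on $X$, and $\mu-\xi$ has mass zero. The Cauchy--Schwarz inequality for Hilbert--Schmidt operators gives
\begin{equation}\label{eq:trace}
\int(1-\|P\psi\|^2)\,d\mu=-\tr\Big(P\int\psi\otimes\psi\,d(\mu-\xi)\Big)\le\sqrt{|X|\;\kappa^2[\mu-\xi]} .
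\end{equation}
This is a variant of the method of \cite{hinrichs}. An estimate in the spirit of \eqref{eq:weak} below is used in \cite{karvonen} for Sobolev kernels in fixed dimension.

\begin{lemma}
Let $\xi$ be a rule on $X$, let $X'$ be another finite nonempty set, and put $\theta=(2K)^{-1/2}$. Then
\begin{align}
\lambda\,\mu(\sigma_X\ge\lambda)&\le C\sqrt{|X|}\;d(\mu,\xi)\qquad(\lambda>0),\label{eq:weak}\\
\int_{\{\sigma_{X'}\le\theta\sigma_X\}}\sigma_X\,d\mu&\le2\sqrt{K|X'|}\;d(\mu,\xi).\label{eq:drop}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:weak} we may take $\lambda=1$, by dilation. Apply \eqref{eq:trace} to $\kappa_0$. By Lemma~\ref{lem:detect}, the left side is at least $c_0\,\mu(\sigma_X\ge1)$. The convolution of $s^{-1-p}\one_{s\ge1}$ with itself is at most $Cs^{-1-p}\one_{s\ge1}$, so $\kappa_0^2\preceq CH$. We conclude with \eqref{eq:mix}.

For \eqref{eq:drop}, by dilation and monotone convergence, it suffices to integrate over
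\[
\Omega=\{0<\sigma_X\le1,\ \sigma_{X'}\le\theta\sigma_X\}.
\]
Let $\Gamma$ be a feature map of the kernel $G$ of Proposition~\ref{prop:G}, and $P$ the orthogonal projection onto the span of $\Gamma(X')$. On $\Omega$, properties (ii) and (iii) give
\[
\|\Gamma\|\ge\sigma_X,\qquad\|(I-P)\Gamma\|^2\le K\sigma_{X'}^2\le\tfrac12\|\Gamma\|^2 .
\]
So the operator $T=\int_\Omega\|\Gamma\|^{-1}\,\Gamma\otimes\Gamma\,d\mu$ satisfies $\tr(PT)\ge\frac12\int_\Omega\sigma_X\,d\mu$. Since $0\le G(x,y)\le\|\Gamma(x)\|\|\Gamma(y)\|$,
\[
\|T\|_{HS}^2=\iint_{\Omega\times\Omega}\frac{G(x,y)^2}{\|\Gamma(x)\|\|\Gamma(y)\|}\,d\mu\,d\mu\le G[\mu]=G[\mu-\xi]\le Kd(\mu,\xi)^2 .
\]
Finally, $\tr(PT)\le\sqrt{|X'|}\,\|T\|_{HS}$.
\end{proof}

\begin{proof}[Proof of the theorem]
Clearly $E_Q^\pm\le E_Q$. We first show that
\begin{equation}\label{eq:upper}
E_{2Q+3}\le W_Q/\sqrt Q .
\end{equation}
Fix $V$ of dimension less than $Q$ and put $f_1=\dist(\Phi(\cdot),V)$, $f_2=0$. By the law of large numbers in $\Hcal\times\R$, there are finitely supported probability laws $\rho$ for which $F(\rho)$ and $\int f_1\,d(\rho-\mu)$ are arbitrarily small. Prune $\rho$ until at most $2Q+3$ atoms remain. By \eqref{eq:prune1} the total cost is at most $(\int f_1\,d\rho)^2\sum_{i>Q}i^{-2}$, which proves \eqref{eq:upper}.

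Also $E_1\le2W_1$. Indeed, given $v\in\Hcal$, choose $x$ with $\|\Phi(x)-v\|\le\int\|\Phi-v\|\,d\mu$ and use the triangle inequality. Hence the second quantity of the theorem is bounded by a multiple of the third.

Conversely, let $A>\sup_QQ^{1/2+\gamma}E_Q^\pm$ be finite. Fix $Q$ and an integer $L=L(r,\gamma)$ with $L^\gamma\ge2/\theta$. For $k\ge0$ choose a rule $\xi_k$ on a set $X_k$ such that
\[
|X_k|\le L^kQ,\qquad d(\mu,\xi_k)\le A(L^kQ)^{-1/2-\gamma},
\]
and write $\sigma_k=\sigma_{X_k}$. By \eqref{eq:weak}, $\mu(\sigma_k\ge\theta^k\lambda)\le CA2^{-k}/\lambda$ for all $\lambda>0$. So for almost every $y$ with $\sigma_0(y)>0$ there is a first $k$ with $\sigma_{k+1}(y)\le\theta\sigma_k(y)$. For this $k$ we have $\sigma_0(y)\le\theta^{-k}\sigma_k(y)$. By \eqref{eq:drop},
\begin{equation}\label{eq:inverse}
\int\sigma_0\,d\mu\le\sum_{k\ge0}\theta^{-k}\int_{\{\sigma_{k+1}\le\theta\sigma_k\}}\sigma_k\,d\mu
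\le2\sqrt{KL}\,AQ^{-\gamma}\sum_{k\ge0}2^{-k}.
\end{equation}
Since $W_Q\le\int\sigma_0\,d\mu$, the third quantity is bounded by a multiple of the first.

In $\R^N$ we have
\[
c(N,r)\dist(y,X)^{r/2}\le\sigma_X(y)\le\dist(y,X)^{r/2}.
\]
The upper bound is obvious. The lower bound is Pitt's strong local nondeterminism \cite[Lemma 7.1]{pitt}: after moving a point of $X$ to the origin, $\sigma_X(y)^2$ is the variance at $y$ of the fractional Brownian field of index $r/2$, conditioned on its values on $X$. Thus $W_Q\le V_Q$, and \eqref{eq:inverse} bounds $V_Q$ by a multiple of $AQ^{-\gamma}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wiener}}\label{pf:wiener}

\begin{proof}
Let $B$ be a Brownian motion on $[0,1]$.

\smallskip\noindent{\bf Lower bound.} The Cameron--Martin formula $\Ebb e^{-u\|B\|^2}=(\cosh\sqrt{2u})^{-1/2}$ gives $g_{2s}[\mu]=(\cosh\sqrt{8s})^{-1/2}$. Let $\xi$ be a rule on at most $Q$ points, and apply \eqref{eq:trace} to $\kappa=g_s$. For $s\ge C(\log Q)^2$,
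\[
\int\|P\phi_s\|^2d\mu\le\sqrt{Q\,g_{2s}[\mu]}\le\tfrac12 ,
\]
and hence $g_{2s}[\mu-\xi]\ge1/(4Q)$. Integration in \eqref{eq:mix} gives $d(\mu,\xi)^2\ge cQ^{-1}(\log Q)^{-r}$.

\smallskip\noindent{\bf Upper bound.} Put $m=(\log Q)/5$ and split $\Phi=\Phi'\oplus\Phi''$ into the ranges $s\le m^2$ and $s>m^2$. Then
\[
\|\Phi''(x)\|^2\le Cm^{-r},\qquad\|\Phi'(x)-\Phi'(y)\|^2\le Cm^{2-r}\|x-y\|^2 .
\]
The Karhunen--Lo\`eve expansion is $B=\sum_{j\ge1}\sqrt{\lambda_j}Z_je_j$, with independent standard normal variables $Z_j$ and $\lambda_j=(\pi(j-\frac12))^{-2}\le j^{-2}$. Expand $\Phi'(B)$ in the orthonormal Hermite polynomials of the $Z_j$. Its coefficients $z_{\mathbf n}\in\Hcal$ satisfy
\[
\sum_{\mathbf n}n_j\|z_{\mathbf n}\|^2=\Ebb\|\partial_{Z_j}\Phi'(B)\|^2\le Cm^{2-r}j^{-2}.
\]
Put $\omega_j=\log(1+j^2/m^2)$, and let $V$ be the span of the $z_{\mathbf n}$ with $\sum_j\omega_jn_j\le m$. Comparing sums with integrals, we find
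\[
\dim V\le e^m\prod_j(1-e^{-\omega_j})^{-1}=e^m\prod_j\Big(1+\frac{m^2}{j^2}\Big)\le e^{(1+\pi)m}<Q,
\qquad\sum_j\frac{\omega_j}{j^2}\le\frac\pi m .
\]
Therefore
\[
\Ebb\dist(\Phi(B),V)^2\le Cm^{-r}+\frac1m\sum_j\omega_j\sum_{\mathbf n}n_j\|z_{\mathbf n}\|^2\le Cm^{-r}.
\]
So $W_Q\le C(\log Q)^{-r/2}$, and \eqref{eq:upper} concludes the proof.
\end{proof}

\subsection{Remarks on other kernels}\label{pf:other}

We justify Remark~\ref{rem:other}. By dilation take $\lambda=1$, and let $d'$ and $\sigma'_X$ be defined from the kernel $1-e^{-h}$. Then $d'(\nu,\xi)^2=\frac12e^{-h}[\nu-\xi]$. The properties of $\pi_1$ give $H\preceq Ce^{-h}$ and $d'\le Cd$. As the kernel is at most $1$, it follows that $\sigma'_X(y)^2\le C\min(1,\sigma_X(y)^2)$. Proposition~\ref{prop:G} now yields \eqref{eq:cancel} for $d'$ and $\sigma'_X$. The proofs of Theorems~\ref{th:main} and \ref{th:algo} use only this inequality and the Hilbert space structure.

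For the Huber-energy kernel $h_a=(a^2+\|x-y\|^2)^{r/2}-a^r$ we have
\[
h-h_a=a^r-k_a,\qquad k_a=2b_r\int_0^\infty g_s\,(1-e^{-a^2s})\,\frac{ds}{s^{1+p}},\qquad0\le k_a\le a^r .
\]
Between probability laws the associated distance $d_a$ thus satisfies $d_a^2\le d^2\le d_a^2+a^r$. The last claim of the remark follows from Theorem~\ref{th:main}.

\end{document}
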